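# The Value of Trajectory Data for Multi-Task Parameter Learning in Closed-Loop Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical surrogates transfer knowledge between controller tuning tasks by combining two resources: known cost formulas and recorded trajectories. We ask how much transfer is possible from the formulas alone, when each experiment returns only its noisy cost. For Lipschitz closed loops with $p$ parameters and Lipschitz costs of $m\ge2$ trajectory coordinates, we determine the minimax regret up to logarithmic factors for every number $N$ of tasks. Average regret $\epsilon$ takes $\epsilon^{-p-2}$ episodes with trajectories, and $\min\{N,\epsilon^{-pm/(p+m)}\}$ times as many without them. Thus no method improves on tuning each task from scratch until $N$ reaches a critical value, after which further tasks are free. If tasks may react to earlier experiments and $m\ge2p$, the factor rises to $\epsilon^{-p}$. The lower bounds hold for ordinary sums of stage costs. For that subclass, the rate is determined up to a critical number of tasks and bracketed beyond it.

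## I. INTRODUCTION

A controller is often tuned many times on one plant, for changing references or performance criteria. Bayesian optimization (BO) can share cost observations between such tasks through a multi-task kernel [1]. Hirt, Theiner, Pfefferkorn and Findeisen [2] instead learn the parameter-dependent closed-loop map from trajectories and evaluate each task's known cost along its rollouts. They prove a single-task regret bound comparable to that of black-box BO, and they observe better transfer in simulation.

This comparison changes two things at once. The hierarchical learner knows that all costs are given functions of one trajectory, and it also sees that trajectory. A learner with only the first advantage could still transfer, because every cost observation constrains the common trajectory. We ask how much the second advantage is worth.

Consider Lipschitz closed loops with arbitrarily many tasks, and write the minimax regret over $T$ episodes as $\tilde\Theta(T^{(d+1)/(d+2)})$. We obtain the following values.

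| Observation | Task schedule | Effective dimension $d$ |
|---|---|---|
| trajectory | fixed or reactive | $p$ |
| cost | fixed, revealed online | $p+\dfrac{pm}{p+m}$ |
| cost | reactive, $m\ge2p$ | $2p$ |

The first row follows from standard discretization [3]. The other two, and the dependence on the number of tasks, are to our knowledge new.

The closest question is that of Ye et al. [4], who compare intermediate and scalar observations under a common prior in composite BO [5]. They give single-objective conditions under which the two posteriors agree, and study the remaining cases empirically. The regret bounds for vector-valued and gray-box models in [6]–[8] assume that the intermediate outputs are observed. With costs alone, our problem is a contextual bandit. Aggregating over a cover of the model class [9] gives $d=2p$, and optimism at each grid point, analyzed as in [10], gives $d=p+m$. Our exponent is strictly smaller than both for all $p$ and $m$. Jin [11] separates oblivious from adaptive contexts in linear bandits by a power of the dimension. Our separation concerns the exponent of $T$ and uses the geometry of trajectories.

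This paper contributes 1) an algorithm that learns from costs alone with effective dimension $p+pm/(p+m)$, 2) closed loops on which polynomially many tracking tasks carry no information about one another, which give a matching lower bound for every $N$, and 3) the minimax rate for reactive schedules when $m\ge2p$. The first two results hold for every Hölder smoothness between one and two.

Section II fixes the model and collects baseline bounds. Section III presents the algorithm and proves the rates. Section IV evaluates the exponents and discusses their scope.

## II. FUNDAMENTALS

We first describe closed loops and tasks, and then the two kinds of feedback and the bounds that follow from known methods.

### A. Problem Formulation

Let $\Theta=[0,1]^p$ and $M=n_x+n_u\ge2$. As in [2], an unknown closed-loop map $f_c:[0,1]^{n_x}\times\Theta\to[0,1]^M$ generates
$$z_{k+1}=(x_{k+1},u_k)=f_c(x_k,\theta),\qquad k=0,\dots,K-1,$$
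from a fixed initial state $x_0$. Let $y(\theta)\in[0,1]^m$ be a fixed selection of $m\ge2$ coordinates of $(z_1,\dots,z_K)$. Examples are the terminal pair, with $m=M$, and the whole trajectory, with $m=KM$. Throughout, $\|\cdot\|$ is the maximum norm.

A *task* is a 1-Lipschitz function $F:[0,1]^m\to[0,1]$, and its closed-loop cost is $J(\theta)=F(y(\theta))$. A task is *additive* if $J=K^{-1}\sum_k\ell(z_k)$ for a 1-Lipschitz stage cost $\ell$ with values in $[0,1]$.

Fix $\nu\in[1,2]$. We write $[f]_\nu$ for the Lipschitz constant of $f$ plus, if $\nu>1$, the $(\nu-1)$-Hölder constant of its Jacobian.

**Assumption 1 (Regular Closed Loop).** $[f_c]_\nu\le L$ for a known $L>0$.

By the chain rule, $[y]_\nu\le L_y$ for a known constant $L_y>0$. We allow $L<1$, so the lower bounds do not rely on instability.

**Assumption 2 (Regular Costs).** Every task that occurs satisfies $[J]_\nu\le L_y$.

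For $\nu=1$ this holds automatically. For $\nu>1$ it grants the black-box learner the same smoothness as the hierarchical one. We set
$$\alpha=\frac p\nu,\qquad q=\frac{\alpha m}{\alpha+m},\qquad N_*(m)=T^{q/(\alpha+q+2)}.$$
Constants $c,C>0$ may depend on the dimensions and on $K,\nu,L,x_0$, and $T$ is assumed large. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\ln T$.

### B. Feedback and Regret

In episode $t$, the learner is shown the task $F_t$ and selects $\theta_t$. Under *trajectory feedback*, it observes $(z_1,\dots,z_K)$ with independent $\mathcal N(0,1)$ errors in each coordinate. Under *cost feedback*, it observes $Y_t=J_t(\theta_t)+\xi_t$ with independent $\xi_t\sim\mathcal N(0,1)$. Its regret is
$$R_T=\sum_{t=1}^T\Big(J_t(\theta_t)-\min_{\theta\in\Theta}J_t(\theta)\Big).$$

A schedule is *fixed* if $F_1,\dots,F_T$ are chosen before the first episode. It is *reactive* if $F_t$ may depend on $\theta_1,\dots,\theta_{t-1}$. We denote by $\mathcal R^{\rm traj}(T,N)$ and $\mathcal R^{\rm cost}(T,N)$ the minimax values of $\mathbb ER_T$ over admissible closed loops and fixed schedules with at most $N\le T$ distinct tasks.

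### C. Baseline Bounds

Besides standard concentration and information inequalities, we use two published results.

- The maps $y:\Theta\to[0,1]^m$ with $[y]_\nu\le L_y$ have a uniform $\delta$-net $\mathcal G_\delta$ with $\ln|\mathcal G_\delta|\le C\delta^{-\alpha}$ [12].
- With $A$ actions, a finite set $\mathcal G$ of experts and losses in $[0,1]$, the algorithm Exp4 has expected regret at most $C\sqrt{AT\ln|\mathcal G|}$ against each fixed expert. Advice and losses may depend on the past [9].

**Lemma 1 (Grid Baselines).** For $\epsilon\in(0,1]$, there is a grid of $A\le C\epsilon^{-\alpha}$ points $\vartheta_a\in\Theta$ that contains a $C\epsilon$-optimal point for every admissible task. Moreover,
$$\mathcal R^{\rm traj}(T,N)=\tilde O\big(T^{\frac{\alpha+1}{\alpha+2}}\big),\qquad \mathcal R^{\rm cost}(T,N)=\tilde O\big(N^{\frac1{\alpha+2}}T^{\frac{\alpha+1}{\alpha+2}}\big).$$
The first bound also holds for reactive schedules.

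*Proof.* Take the uniform grid of mesh $1/\lceil\epsilon^{-1/\nu}\rceil$, including the boundary, and round a minimizer to it. Only interior coordinates move, and for $\nu>1$ the corresponding partial derivatives vanish. The cost therefore increases by at most $C\epsilon$.

With trajectories, let $\hat y_a$ be the mean of the $n_a$ observations at $\vartheta_a$, clipped to the cube. Put $r_a=\min\{1,C\sqrt{\ln T/n_a}\}$. With probability at least $1-1/T$, we have $\|\hat y_a-y(\vartheta_a)\|\le r_a$ for all $a$ and at all times. Minimizing $F_t(\hat y_a)-r_a$ then loses at most $2r_{a_t}$ against the grid, and these losses sum to $\tilde O(\sqrt{AT})$. Choose $\epsilon=T^{-1/(\alpha+2)}$.

With costs, run the scalar version of this rule separately for each task. By Cauchy–Schwarz, the total loss against the grid is $\tilde O(\sqrt{ANT})$. Choose $\epsilon=(N/T)^{1/(\alpha+2)}$. ∎

## III. TRANSFER FROM COST OBSERVATIONS

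We construct a surrogate whose regret does not depend on $N$. We then show that the better of this method and separate tuning is optimal. Schedules are fixed until Section III-D.

### A. An Audited List Surrogate

The surrogate has two resolutions, $\epsilon\le\delta\le1$. We use the parameter grid of Lemma 1 and a grid $\mathcal W\subset[0,1]^m$ of mesh $1/\lceil1/\epsilon\rceil$, whose elements we call *labels*. Let $w_a^*$ be a label nearest to $y(\vartheta_a)$, and put $\mu_t(a)=F_t(w_a^*)$. An experiment at $a$ returns
$$Y_t=\mu_t(a)+\eta_t+\xi_t,\qquad|\eta_t|\le\epsilon.$$
Each *coarse model* $g\in\mathcal G_\delta$ assigns to $a$ the list
$$g_a=\{w\in\mathcal W:\|w-g(\vartheta_a)\|\le2\delta\}.$$
Some model $g^*$ satisfies $w_a^*\in g_a^*$ for all $a$. The largest list size $D$ and the entropy $H=\ln|\mathcal G_\delta|$ obey
$$D\le C(\delta/\epsilon)^m,\qquad H\le C\delta^{-\alpha}.\tag{1}$$
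Our aim is to pay for the sum $D+H$. Set $\beta=\ln(4A|\mathcal W|T)$ and $B=3A\beta/\epsilon$.

*1) Rejecting labels.* Each grid point keeps two records of observations, an *open* record and an *audit* record. For labels $w,w'$, put
$$d_t=F_t(w)-F_t(w'),\qquad\phi_t=\operatorname{sign}(d_t)(|d_t|-2\epsilon)_+.$$
A record $\mathcal D$ permanently *rejects* $w$ once, for some $w'$,
$$\sum_{t\in\mathcal D}\phi_t\Big(\frac{F_t(w)+F_t(w')}2-Y_t\Big)>\beta.\tag{2}$$
Let $\mathcal C_t(a)$ be the set of labels that the open record of $a$ has not rejected before episode $t$.

*2) Selecting parameters.* Every coarse model starts with weight one. The algorithm runs in stages, during which the weights stay constant. Records are kept across stages. At the start of a stage, draw grid points $b_1,\dots,b_T$ independently and uniformly, and define the distribution
$$\pi(a)=\frac{\sum_{i:\,b_i=a}1/i}{\sum_{i=1}^T1/i}.$$
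The denominator is at most $\beta$, and $\mathbb E\pi(a)=1/A$.

In episode $t$, model $g$ makes the optimistic prediction
$$\mu_t^g(a)=\min\{F_t(w):w\in g_a\cap\mathcal C_t(a)\},$$
with $\min\emptyset=1$. Let $\hat\mu_t(a)$ be a weighted median of these predictions, and let $\hat a_t$ minimize $\hat\mu_t$. Ties are broken by fixed rules. Put
$$\Delta_t(a)=\hat\mu_t(a)-\hat\mu_t(\hat a_t),\qquad\omega_t(a)=\frac{\epsilon}{\epsilon+\Delta_t(a)}.$$
The evaluated point $a_t$ is chosen by one of three equally likely modes.

1. Evaluate $\hat a_t$ and enter the result in its open record.
2. Draw $a$ uniformly. With probability $\omega_t(a)$, evaluate it and enter the result in its open record.
3. Draw $a\sim\pi$. With probability $\omega_t(a)$, evaluate it and enter the result in its audit record.

If the drawn point is declined, evaluate $\hat a_t$ and discard the result. An episode is *open* if it adds to an open record.

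*3) Ending a stage.* After episode $t$, a model $g$ is *flagged* if one of the following holds.

- **(a)** For some $a$, every label in $g_a$ has been rejected by one of the two records of $a$.
- **(b)** For every choice of labels $w_a\in\mathcal C_{t+1}(a)$,
$$\sum_{t'}\big(F_{t'}(w_{a_{t'}})-\mu_{t'}^g(a_{t'})-3\epsilon\big)_+\ge B,$$
where the sum runs over the open episodes of the current stage.

Once the flagged models hold at least a third of the total weight, their weights are halved and the stage ends.

The factor $\omega_t$ is inverse-gap weighting [13], [14], and the halving follows weighted majority [15]. The audits concentrate experiments on a few random points, so that errors spread thinly over the grid become detectable somewhere. Audit data affect the predictions only when a stage ends, in the spirit of the reusable holdout [16].

### B. Upper Bound

We first show that the rejection test is reliable.

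**Lemma 2 (Calibration).** For any rule that selects the point and the record before seeing $\xi_t$, the following event $\mathcal E$ has probability at least $1-1/T$. No record of $a$ ever rejects $w_a^*$. Moreover, at all times, every label $w$ not rejected by a record $\mathcal D$ of $a$ satisfies
$$\sum_{t\in\mathcal D}\big(|F_t(w)-\mu_t(a)|-2\epsilon\big)_+^2\le12\beta,\tag{3}$$
$$\sum_{t\in\mathcal D}\big(|F_t(w)-\mu_t(a)|-3\epsilon\big)_+\le3\beta/\epsilon.\tag{4}$$

*Proof.* Note that $\phi_td_t/2=\phi_t^2/2+\epsilon|\phi_t|$. For $w=w_a^*$, each term of (2) is thus at most $-\phi_t^2/2-\phi_t\xi_t$. By Ville's inequality, the sum ever exceeds $\beta$ with probability at most $e^{-\beta}$.

For $w'=w_a^*$, each term is at least $\phi_t^2/2-\phi_t\xi_t$. Except with probability $e^{-\beta}$, Ville's inequality gives $\sum\phi_t\xi_t\le\frac14\sum\phi_t^2+2\beta$ at all times. This yields (3).

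There are at most $4A|\mathcal W|$ exceptional events in total. Finally, (4) follows from (3) and $(x-\epsilon)_+\le x^2/(4\epsilon)$. ∎

**Lemma 3 (Number of Stages).** On $\mathcal E$, at most $9(D+H)$ stages begin.

*Proof.* The model $g^*$ never satisfies (a). In every open episode, $\mu_t^{g^*}(a_t)=F_t(w)$ for some $w\in g_{a_t}^*\cap\mathcal C_t(a_t)$. Group the episodes by the pair $(a_t,w)$, which gives at most $AD$ groups. Applying (4) just before the last episode of each group gives
$$\sum_{t\ \rm open}\big(\mu_t(a_t)-\mu_t^{g^*}(a_t)-3\epsilon\big)_+\le AD(3\beta/\epsilon+1)\le2DB.$$
The true labels are an allowed choice in (b), so the weight of $g^*$ is halved at most $2D$ times. Each completed stage multiplies the total weight by at most $5/6$. After $n$ completed stages we have $2^{-2D}\le e^H(5/6)^n$, and hence $n\le8(D+H)$. ∎

It remains to bound the prediction errors within a stage. Let $a_t^*$ minimize $\mu_t$, and define
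$$o_t(a)=(\mu_t(a)-\hat\mu_t(a)-6\epsilon)_+,\qquad e_t=(\hat\mu_t(a_t^*)-\mu_t(a_t^*)-2\epsilon)_+,$$
$$v_t=\omega_t(a_t^*)e_t^2,\qquad X_t=o_t(a_t)+\frac{v_t}{4\epsilon}.$$
Both $o_t$ and $v_t$ lie in $[0,1]$, so $X_t\le2/\epsilon$.

**Lemma 4 (Error per Stage).** For every $s$,
$$\mathbb E\sum_{t\in\text{stage }s}X_t\le CA\beta^3/\epsilon.$$

*Proof.* Consider the modified run in which stage $s$, once begun, is never ended. It agrees with the real run until the real stage ends, and Lemma 2 applies to it. We work in the modified run, and all sums over episodes start at the beginning of stage $s$.

Let $\mathcal H$ be generated by the history before the stage, the modes and the open records. The predictions do not use the audits of this stage, and the schedule is fixed. Hence $\mathcal C_t,\mu_t^g,\hat\mu_t,\omega_t,v_t$ are $\mathcal H$-measurable, while the $b_i$ and the random draws in mode 3 are independent of $\mathcal H$.

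Consider the running sums
$$O=\sum_{t\ \rm open}o_t(a_t),\qquad V(a)=\sum_{t\ \text{in mode 3},\ a_t^*=a}v_t.$$
Let $\tau$ be the first episode after which $O\ge8B$ or $\sum_aV(a)\ge200A\beta^3$. Set $\tau=T$ if there is none. From now on, $O$ and $V$ denote their values at $\tau$.

*Step 1: errors up to $\tau$.* Condition on the part of $\mathcal H$ that precedes episode $t$. This determines whether $t\le\tau$, and $\pi$ still has uniform mean. The conditional mean of $o_t(a_t)$ is at most
$$o_t(\hat a_t)+\frac1A\sum_a\omega_t(a)o_t(a),$$
which is three times the mean increment of $O$. Likewise, $v_t$ is three times the mean increment of $\sum_aV(a)$. Increments are at most one, so
$$\mathbb E\sum_{t\le\tau}X_t\le3(8B+1)+\frac{3(200A\beta^3+1)}{4\epsilon}.\tag{5}$$

Next we show that the real stage ends by $\tau$, except with probability $2/T$. This is trivial if neither threshold is reached. In the other cases we use the following fact: a $[0,1]$-valued random variable with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$.

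*Step 2: the case $O\ge8B$.* In each episode, half of the weight satisfies $\mu_t^g(a_t)\le\hat\mu_t(a_t)$. Hence, for models $g$ holding a third of the weight, the episodes with this property contribute at least $O/4\ge2B$ to $O$. In those episodes, for any label $w$,
$$o_t(a_t)\le\big(F_t(w)-\mu_t^g(a_t)-3\epsilon\big)_++\big(|F_t(w)-\mu_t(a_t)|-3\epsilon\big)_+.$$
Insert $w=w_{a_t}$ for any choice of $w_a\in\mathcal C_{\tau+1}(a)$. On $\mathcal E$, the last terms sum to at most $B$ by (4). All these models therefore satisfy (b).

*Step 3: the case $\sum_aV(a)\ge200A\beta^3$.* Condition on $\mathcal H$. Since $V(a)\le T$,
$$\Pr\big(V(b_i)<100\beta^2i\text{ for all }i\le T\big)\le\exp\Big(-\frac1A\sum_a\Big\lfloor\frac{V(a)}{100\beta^2}\Big\rfloor\Big)\le e^{1-2\beta}.$$
Outside this event, some point $a=b_i$ satisfies $\pi(a)V(a)\ge100\beta$. Condition also on $\pi$, and fix such an $a$.

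By the median property, for models $g$ holding a third of the weight, the episodes with $\mu_t^g(a)\ge\hat\mu_t(a)$ contribute at least $V(a)/4$ to $V(a)$. Fix such a model and a label $w\in g_a\cap\mathcal C_{\tau+1}(a)$. In those episodes, $F_t(w)\ge\mu_t^g(a)\ge\hat\mu_t(a)$, so the summand of (3) is at least $e_t^2$.

Each mode-3 episode enters the audit record of $a$ independently, with probability $\pi(a)\omega_t(a)$. The contribution of this stage, up to $\tau$, to the audit sum (3) for $w$ is thus a sum of independent $[0,1]$-valued variables. Its mean is at least $\pi(a)V(a)/4\ge25\beta$. By Chernoff's bound, it exceeds $12\beta$ except with probability $e^{-3\beta}$.

This sum depends on $w$ but not on $g$, so a union bound over $\mathcal W$ suffices. On $\mathcal E$, the audit record has then rejected every such label, and all these models satisfy (a).

The total exceptional probability is at most $1/T+e^{1-2\beta}+|\mathcal W|e^{-3\beta}\le2/T$. It adds at most $4/\epsilon$ to (5). ∎

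**Lemma 5 (Regret of the List Surrogate).** For every $N$,
$$\mathcal R^{\rm cost}(T,N)=\tilde O\big(T^{\frac{\alpha+q+1}{\alpha+q+2}}\big).$$

*Proof.* We have $\Delta_t=\epsilon/\omega_t-\epsilon$ and $e_t\le\epsilon/\omega_t(a_t^*)+v_t/(4\epsilon)$. Therefore
$$\mu_t(a_t)-\mu_t(a_t^*)\le o_t(a_t)+e_t+8\epsilon+\Delta_t(a_t)-\Delta_t(a_t^*)\le X_t+9\epsilon+\Delta_t(a_t).$$
Since $\omega_t\Delta_t\le\epsilon$, we also have $\mathbb E\Delta_t(a_t)\le\epsilon$. Lemmas 1–4 now give
$$\mathbb ER_T\le C\epsilon T+CA(D+H)\beta^3/\epsilon.$$
Choose $\delta=\epsilon^{m/(\alpha+m)}$, so that $D+H\le C\epsilon^{-q}$ by (1). Then take $\epsilon=T^{-1/(\alpha+q+2)}$. ∎

### C. Lower Bound and Minimax Rate

We first show that every small regular perturbation of a nominal trajectory comes from an admissible closed loop. After a reflection, we may assume that the first coordinate $s_0$ of $x_0$ is positive. We write $\mathbf e_j$ for the coordinate vectors.

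**Lemma 6 (Realization).** There are a trajectory $\bar z$ and a constant $c_*>0$ with the following property. For every $\zeta:\Theta\to[0,c_*]^{KM}$ with $[\zeta]_\nu\le c_*$, some closed loop satisfying Assumption 1 has trajectory $\bar z+\zeta(\theta)$.

*Proof.* Put $s_k=\kappa s_{k-1}^2$ with $0<\kappa\le1/6$, and $\bar z_k=s_k\mathbf e_1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[1,2]$, and supported in $(1/2,3)$. Define
$$f_c(x,\theta)=\sum_{k=1}^K\chi\big(x^{(1)}/s_{k-1}\big)\big(\bar z_k+\zeta_k(\theta)\big).$$
The summands have disjoint supports. If $c_*\le s_K/2$, the values lie in $[0,1]^M$, and induction gives $x_k^{(1)}\in[s_k,2s_k]$ and $z_k=\bar z_k+\zeta_k$. For $\zeta=0$, the first two derivatives of $f_c$ are $O(\kappa)$. Choosing first $\kappa$ and then $c_*$ small gives $[f_c]_\nu\le L$. ∎

It therefore suffices to specify the deviation $\tilde y$ of $y$ from its nominal value, keeping all other coordinates nominal. Our tasks have the form
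$$F=\min\{\rho,\operatorname{dist}(\tilde y,\mathcal T)\},\tag{6}$$
where $\rho\le c_*$ and all targets in $\mathcal T$ have nonnegative first coordinate.

Each such construction with $m=M$ has an additive version. Take $\zeta=(\tilde y,0,\dots,0)$ and $\ell(z)=\min\{\rho,\operatorname{dist}(z-\bar z_1,\mathcal T)\}$. For $k\ge2$ we have $s_k-s_1\le-\rho$, so $\ell(z_k)=\rho$. The additive cost is thus
$$\rho-(\rho-F)/K.\tag{7}$$
This divides all gaps by $K$ and only weakens the observations. The lower bounds below therefore carry over with a loss of this constant factor.

The next construction routes the trajectory along a network on which all tasks have the same cost. Knowing the cost formulas then does not help to locate it.

**Lemma 7 (Tasks Without Transfer).** For every integer $1\le n\le N_*(m)$, there are $n$ tasks of the form (6), each with a single target, with the following property. When they are presented cyclically, every learner with cost feedback has
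$$\mathbb ER_T\ge c\,n^{\frac1{\alpha+2}}T^{\frac{\alpha+1}{\alpha+2}}$$
on some admissible closed loop. For $n=1$, this also holds with trajectory feedback.

*Proof.* For a small constant $c_0$, put
$$W=(T/n)^{1/(2\nu+p)},\qquad\rho=c_0W^{-\nu},$$
$$Q=\lceil n^{1/m}\rceil,\qquad G=\lceil(2n)^{1/p}\rceil,\qquad S=2\lceil W/G\rceil.$$
The condition $n\le N_*(m)$ is equivalent to $n^{1/p+1/(m\nu)}\le W$. Hence
$$QG^\nu\le CW^\nu,\qquad W\le GS\le CW.\tag{8}$$

*Targets.* Choose distinct points $\mathbf v_1,\dots,\mathbf v_n\in2\rho\{1,\dots,Q\}^m$. Task $i$ has the target $\mathbf r_i=\mathbf v_i+\rho(\mathbf e_1+\mathbf e_2)$. Let $\Gamma$ be the set of points with at most one coordinate outside $2\rho\mathbb Z$. Then $\mathbf r_i$ has distance at least $\rho$ from $\Gamma$ and from every segment $[\mathbf v_j,\mathbf r_j]$ with $j\ne i$.

*Trajectories.* Fix smooth functions $\psi_1,\dots,\psi_m$ with values in $[0,1]$ and compact support in $(0,1)^p$. Require $\psi_j=1$ on the support of $\psi_{j+1}$, and $\psi_m=1$ on $[1/4,3/4]^p$. At every point, at most one $\psi_j$ lies strictly between zero and one.

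Divide $\Theta$ into $G^p$ equal cubic cells. In each cell, divide the concentric cube of half the side length into $S^p$ equal cubes, called *sites*. Assign one site to each task, uniformly among all assignments that use distinct cells.

Let $\psi^{(i)}$ be $\psi_1$ rescaled to the site of task $i$. On the cell containing that site, set
$$\tilde y=(\mathbf v_{i,1}\psi_1,\dots,\mathbf v_{i,m}\psi_m)+\rho\psi^{(i)}(\mathbf e_1+\mathbf e_2),$$
with the $\psi_j$ rescaled to the cell. On unused cells, set $\tilde y=0$.

Outside the assigned sites, $\tilde y\in\Gamma$. On the site of task $i$, it lies on $[\mathbf v_i,\mathbf r_i]$. Consequently, on all of $\Theta$,
$$J_i=\rho(1-\psi^{(i)}).\tag{9}$$
By (8) and disjointness of the cells, the quantities $\sup\|\tilde y\|$, $[\tilde y]_\nu$ and $[J_i]_\nu$ are at most $C\rho(QG^\nu+(GS)^\nu)\le Cc_0$. For small $c_0$, Lemma 6 applies and Assumption 2 holds.

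*Regret.* We use the change-of-measure argument of [9]. Fix $i$ and condition on the other assigned sites. For trajectory feedback with $n=1$, where $G=2$, condition also on the cell of task $i$. In both cases, its site is uniform among $n_s\ge\max\{2,2^{-p}W^p\}$ candidates. Task $i$ occurs $T_i\le2T/n$ times, so $T_i\rho^2\le n_s/8$ for small $c_0$.

Let $\mathbb P_b$ be the law of the interaction when the site is $b$, and let $\mathbb P_0$ be the law with $\psi^{(i)}$ deleted. By (9), or by the conditioning on the cell, $\mathbb P_0$ does not depend on $b$. Let $T_{i,b}$ count the episodes of task $i$ with $\theta_t$ in the interior of $b$. Only these episodes distinguish the two laws, so
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_b)\le\rho^2\,\mathbb E_0T_{i,b}.$$
Pinsker's inequality and $\sum_bT_{i,b}\le T_i$ give
$$\frac1{n_s}\sum_b\mathbb E_bT_{i,b}\le\frac{T_i}{n_s}+T_i\sqrt{\frac{\rho^2T_i}{2n_s}}\le\frac34T_i.$$
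Every other episode of task $i$ has regret $\rho$. Summing over $i$, the expected regret under the random assignment is at least $\rho T/4$. ∎

Combining the bounds gives the main result.

**Theorem 1 (Minimax Regret for Fixed Schedules).** Under Assumptions 1 and 2, uniformly over $1\le N\le T$,
$$\mathcal R^{\rm traj}(T,N)=\tilde\Theta\Big(T^{\frac{\alpha+1}{\alpha+2}}\Big),$$
$$\mathcal R^{\rm cost}(T,N)=\tilde\Theta\Big(\min\{N,N_*(m)\}^{\frac1{\alpha+2}}\;T^{\frac{\alpha+1}{\alpha+2}}\Big).$$
If all tasks are additive, the first statement is unchanged. The second then holds as a lower bound with $m=M$ and as an upper bound with $m=KM$. In particular, for every $K$ and all $N\le N_*(M)$, tuning additive tasks separately is optimal under cost feedback up to logarithmic factors.

*Proof.* The upper bounds are Lemmas 1 and 5, since
$$N_*(m)^{\frac1{\alpha+2}}\,T^{\frac{\alpha+1}{\alpha+2}}=T^{\frac{\alpha+q+1}{\alpha+q+2}}.$$
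The lower bounds are Lemma 7 with $n=1$ and with $n=\lfloor\min\{N,N_*(m)\}\rfloor$. Additive tasks are 1-Lipschitz functions of the whole trajectory, and (7) gives their lower bounds. ∎

### D. Reactive Schedules

The proof of Lemma 4 uses that the schedule cannot respond to the audits. We now show that this restriction is necessary. The tool is a random Lipschitz field whose independent copies rarely agree. Such intersection bounds for random paths go back to [17], and [18] uses them to prove that hidden paths cannot be detected.

Let $n\ge2$ be a power of two, $\mathcal A=\{0,\dots,n-1\}^p$ and $A=n^p$. Congruences are coordinatewise modulo $n$.

**Lemma 8 (A Field with Few Coincidences).** There is a random field $U:\mathcal A\to\mathbb Z^p\cap[0,Cn]^p$ with $\|U_a-U_b\|\le C\|a-b\|\ln n$ and the following property. Let $U'$ be an independent copy, $Z=\#\{b:U_b\equiv U_b'\}$ and $\gamma=c/\ln n$. Then, for every $a$,
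$$\mathbb E\big[\mathbf 1\{U_a\equiv U_a'\}e^{\gamma Z}\big]\le2/A.$$

*Proof.* Let $\Lambda(x)=\min\{1,(2-2\|x\|)_+\}$, and let $\Xi_{j,v}$ be independent and uniform on $\{0,\dots,2^j-1\}^p$. With a coordinatewise floor, define
$$U_a=\Big\lfloor\sum_{j=0}^{\log_2n}\ \sum_{v\in2^j\mathbb Z^p}\Lambda\big(2^{-j}(a-v)\big)\,\Xi_{j,v}\Big\rfloor.$$
At each point and level, at most $2^p$ terms are nonzero. Each is 2-Lipschitz and bounded by $2^j$. This proves the deterministic bounds.

For every $b$ and $j$, a nearest $v\in2^j\mathbb Z^p$ has coefficient one in $U_b$. Taking $2^j=n$ shows that $\Pr(U_a\equiv U_a')=1/A$.

Now let $b$ have distance $r\ge2$ from a nonempty set $\mathcal B\subset\mathcal A$, and choose $j$ with $2^{j+1}\le r<2^{j+2}$. The variable $\Xi_{j,v}$ with $v$ nearest to $b$ does not affect $U$ on $\mathcal B$. Conditioning on all other variables gives
$$\Pr(U_b\equiv U_b'\mid U\equiv U'\text{ on }\mathcal B)\le2^{-jp}\le\big(8/(1+r)\big)^p.$$
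The final bound also holds trivially for $r<2$, and its sum over $b$ is at most $C_1|\mathcal B|\ln n$. Expanding $Z^k$ one point at a time yields
$$\mathbb E\big[\mathbf 1\{U_a\equiv U_a'\}Z^k\big]\le A^{-1}k!\,(C_1\ln n)^k.$$
Sum the exponential series with $\gamma=1/(2C_1\ln n)$. ∎

**Theorem 2 (Minimax Regret for Reactive Schedules).** Let $\nu=1$ and $m\ge2p$. Under cost feedback and reactive schedules, the minimax regret is
$$\tilde\Theta\big(T^{\frac{2p+1}{2p+2}}\big).$$
The same holds for additive tasks, for every $K$, if $M\ge2p$.

*Proof.* *Upper bound.* Run Exp4 on the grid of Lemma 1, with one expert for each $g\in\mathcal G_\epsilon$. This expert recommends a minimizer of $F_t(g(\vartheta_a))$, so some expert is always $C\epsilon$-optimal. Clipping the observations at $\pm C\sqrt{\ln T}$ changes their means by at most $1/T$. The regret is therefore $\tilde O(\epsilon T+\epsilon^{-p}\sqrt T)$. Take $\epsilon=T^{-1/(2p+2)}$.

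*Closed loop.* For the lower bound, put $\rho=c_0/(n\ln n)$ and $n_0=\lfloor\gamma/\rho^2\rfloor$. Let $n$ be the smallest power of two with $A^2n_0\ge32T$. Then $A^2n_0\le CT$ and $\rho=\tilde\Omega(T^{-1/(2p+2)})$.

Partition $\Theta$ into cubes $\Theta_a$, $a\in\mathcal A$, of side $1/n$, and now let $\vartheta_a$ denote their centers. Set $\tilde U(\theta)=U_a$ when $\|\theta-\vartheta_a\|\le1/(4n)$. Extend $\tilde U$ coordinatewise to a $Cn\ln n$-Lipschitz map into $[0,Cn]^p$. For small $c_0$, Lemma 6 realizes
$$\tilde y(\theta)=\big(4\rho n\theta,\ 2\rho\tilde U(\theta),\ 0\big).$$

*Schedule.* Draw independent uniform shifts $\sigma_a\in\mathbb Z_n^p$ and reveal them to the learner. Put $I_a=U_a+\sigma_a\bmod n$. The schedule cycles through the indices $i\in\mathbb Z_n^p$. A pair $(a,i)$ is *active* until the learner has chosen $\theta_t\in\Theta_a$ in $n_0$ episodes with index $i$. It is *retired* afterwards.

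The task with index $i$ is (6), with targets
$$\mathcal T=\{(4\rho n\vartheta_a,2\rho w,0):(a,i)\text{ active},\ w\in\mathbb Z^p,\ w+\sigma_a\equiv i\}.$$
For $\theta\in\Theta_a$, its cost is
$$J_t(\theta)=\rho-\rho\big(1-4n\|\theta-\vartheta_a\|\big)_+\mathbf 1\{I_a=i,\ (a,i)\text{ active}\}.\tag{10}$$

*Information.* Form a table with $n_0$ independent $\mathcal N(\rho\mathbf 1\{I_a=i\},1)$ entries for each pair $(a,i)$. An observation at an active pair can be simulated from its next unused entry $\mathsf x$ as $\rho-\lambda\mathsf x+\sqrt{1-\lambda^2}\,\xi'$. Here $\lambda\in[0,1]$ is the positive part in (10), and $\xi'$ is fresh standard Gaussian noise. Retired pairs need no entries. The final set $\mathcal S$ of retired pairs is therefore a randomized function of $\sigma$ and the table. It always satisfies $|\mathcal S|\le T/n_0$.

Fix $a$. Let $\mathbb P_0$ be the law of $(\sigma,I_a,\text{table})$ under which the three components are independent, $I_a$ is uniform and the table is pure noise. Two Gaussian likelihood ratios with mean vectors $h,h'$ have $\mathbb P_0$-inner product $e^{\langle h,h'\rangle}$. Hence the density of the true law with respect to $\mathbb P_0$ has second moment
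$$A\,\mathbb E\big[\mathbf 1\{U_a\equiv U_a'\}e^{n_0\rho^2Z}\big]\le2,$$
by Lemma 8. Also, $\sum_a\mathbb P_0((a,I_a)\in\mathcal S)\le T/(n_0A)$. Two applications of Cauchy–Schwarz give
$$\sum_a\Pr\big((a,I_a)\in\mathcal S\big)\le\sum_a\sqrt{2\,\mathbb P_0\big((a,I_a)\in\mathcal S\big)}\le\sqrt{2T/n_0}\le A/4.$$

*Regret.* The $I_a$ are independent and uniform, so they take at least $A/2$ distinct values in expectation. Thus, in expectation, at least $A/4$ indices $i$ have a pair $(a,i)$ with $I_a=i$ that is never retired. In every episode with such an index, $\min J_t=0$.

On the other hand, (10) shows that $J_t(\theta_t)<\rho$ in at most $An_0\le CT/A$ episodes. For large $T$,
$$\mathbb ER_T\ge\rho\Big(\frac A4\Big\lfloor\frac TA\Big\rfloor-An_0\Big)\ge\frac{\rho T}8.$$
Some realization of $(U,\sigma)$ attains this bound. The additive case follows from (7). ∎

Since $q<p$ for $\nu=1$, no guarantee that covers reactive schedules can reach the exponent of Theorem 1 when $m\ge2p$. With trajectory feedback, the two kinds of schedule have the same rate.

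## IV. ILLUSTRATION AND SCOPE

By Theorem 1, the number of episodes needed for average regret $\epsilon$ is, up to logarithmic factors,
$$\epsilon^{-\alpha-2}\quad\text{with trajectories},\qquad\min\{N,\epsilon^{-q}\}\,\epsilon^{-\alpha-2}\quad\text{with costs}.$$
The table lists the exponent of $1/\epsilon$ for unrestricted $N$. It uses the dimensions of the cart-pole example in [2], namely $p=M=5$ and $K=25$. The entries are worst-case rates, not simulation results.

| Feedback and tasks | $\nu=1$ | $\nu=2$ |
|---|---|---|
| trajectory | 7 | 4.5 |
| cost, terminal tasks ($m=5$) | 9.5 | 6.17 |
| cost, general tasks ($m=125$) | 11.81 | 6.95 |
| cost, additive tasks | between 9.5 and 11.81 | between 6.17 and 6.95 |

The hard tasks of Lemma 7 use a single saturated tracking cost and differ only in the reference. Observing each stage cost separately, with unit noise, would not remove the lower bound, because all stage costs after the first are constant.

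The gap does require a rich task family. Suppose all tasks are bounded linear combinations of $r$ known functions, as with the diagonal quadratic weights simulated in [2]. A linear confidence set [19] at each grid point then gives regret $\tilde O(r\sqrt{AT})$ against the grid. For fixed $r$, cost feedback thus achieves the exponent $(\alpha+1)/(\alpha+2)$.

Our model has deterministic rollouts and noisy measurements. The lower bounds range over all closed loops in a Hölder ball. We do not claim them for the smaller kernel class of [2], for a particular predictive controller, or under process noise. The list surrogate enumerates an exponentially large net, so it establishes a statistical rate and is not computationally efficient.

## V. CONCLUSIONS

We separated the two resources behind hierarchical multi-task tuning. With recorded trajectories, additional tasks do not change the regret rate. With known cost formulas alone, there is no transfer in the worst case up to $N_*$ tasks, and further tasks are then free. The resulting increase $q$ in effective dimension satisfies $1/q=\nu/p+1/m$. For Lipschitz closed loops with $m\ge2p$, reactive schedules raise the effective dimension to $2p$.

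For additive tasks with $K\ge2$ and fixed schedules, we have only located the saturation point between $N_*(M)$ and $N_*(KM)$. Its exact value remains open, as do the reactive rate for $m<2p$ and the rates for $\nu>2$.

## REFERENCES

[1] K. Swersky, J. Snoek, and R. P. Adams, "Multi-task Bayesian optimization," *NeurIPS*, 2013.

[2] S. Hirt, L. Theiner, M. Pfefferkorn, and R. Findeisen, "A hierarchical surrogate model for efficient multi-task parameter learning in closed-loop control," arXiv preprint, Aug. 2025.

[3] R. Kleinberg, "Nearly tight bounds for the continuum-armed bandit problem," *NeurIPS*, 2004.

[4] R. Ye, S. Goli, M. Ali, P. Buathong, and P. I. Frazier, "Investigating composite modeling in multi-objective Bayesian optimization for scientific design," arXiv:2611.13565, 2026.

[5] R. Astudillo and P. I. Frazier, "Bayesian optimization of composite functions," *ICML*, 2019.

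[6] S. R. Chowdhury and A. Gopalan, "No-regret algorithms for multi-task Bayesian optimization," *AISTATS*, 2021.

[7] Z. Li and J. Scarlett, "Regret bounds for noise-free cascaded kernelized bandits," *Trans. Mach. Learn. Res.*, 2024.

[8] K. Baumgärtner, L. Simpson, and M. Diehl, "Gray-box optimization using optimism in the face of uncertainty," arXiv:2606.17726, 2026.

[9] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002. See also S. Bubeck and N. Cesa-Bianchi, *Found. Trends Mach. Learn.*, vol. 5, 2012, Ch. 4.

[10] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

[11] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170, 2026.

[12] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

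[13] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

[14] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

[15] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, vol. 108, 1994.

[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "The reusable holdout: Preserving validity in adaptive data analysis," *Science*, vol. 349, 2015.

[17] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, vol. 26, 1998.

[18] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

[19] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.
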